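\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}[1]{\textsf{#1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ov}{\overline}
\newcommand{\re}{\operatorname{Re}}

\title{How many significant digits does high-order nonconvex\\
minimization need when the variables may be rescaled?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate minimizers of order $q$ are sought using $p$ derivatives that are
known only to a relative precision $u$, in linear coordinates chosen by the
algorithm. For $p\le3$, a precision independent of the tolerance $\epsilon$ is
shown to give the same order of evaluation complexity as exact derivatives,
without logarithmic loss. For $p\ge4$ this is impossible. The cost of limited
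precision is then determined up to a constant factor by a lower bound valid for
all randomized algorithms. For $q\ge4$, a dimension-independent complexity bound
exists if and only if $u$ is at most of order $\epsilon^{q-3}$.
\end{abstract}

\noindent\textbf{Keywords:} nonconvex optimization, relative error, variable
scaling, multi-precision, evaluation complexity, lower bounds.

\section{Introduction: question, definitions, results}

Our subject is the problem $\min_{x\in\R^n}f(x)$, where $f$ is smooth and possibly
nonconvex, when the derivatives of $f$ are delivered with few significant digits.
With multi-precision computing in mind, Gould and Toint \cite{GT} designed a
regularization method, \al{AR$qp$EDA2}, around the condition
\begin{equation}\label{rel}
|\ov{\Delta T}_{f,p}(x,s)-\Delta T_{f,p}(x,s)|\le\omega\,\ov{\Delta T}_{f,p}(x,s).
\end{equation}
Here $s$ is the step, $\Delta T_{f,j}(x,s)=-\sum_{i=1}^j\nabla^if(x)[s]^i/i!$ is
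the Taylor decrement, bars mark inexact quantities and $\omega\in(0,1)$ is fixed.
They point out that \eqref{rel} does not depend on how the variables are scaled.
However, they enforce it through absolute error bounds in the original variables,
and their analysis lets these bounds fall to order $\epsilon^{q+1}$. For
derivatives of unit size, this means $(q+1)\log_2(1/\epsilon)$ correct bits.

It is natural to ask whether these bits are needed. If the condition to be met
is relative and indifferent to scaling, could a \emph{fixed relative precision}
suffice, provided the algorithm chooses the scaling?

To make the question precise, fix integers $p\ge2$ and $1\le q\le p$, take the
origin as starting point, and assume the following.
\begin{description}
\item[AS.1] $f$ is $p$ times continuously differentiable and $\nabla^if$ is
Lipschitz continuous with constant one for $1\le i\le p$.
\item[AS.2] $f(0)-\inf f\le\Delta$, where $\Delta\ge1$.
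\end{description}
Any other known Lipschitz constant can be divided out. Unlike \cite{GT}, we do not
assume that the gradient is bounded. Norms are Euclidean, and the norm of a
symmetric tensor is $\|A\|=\max_{\|z\|\le1}|A[z]^i|$, which equals its norm as a
multilinear form. As in \cite{CGT,GT}, $x$ is an \emph{$\epsilon$-approximate
minimizer of order $q$} if there are $\delta_1,\dots,\delta_q\in(0,1]$ such that
\begin{equation}\label{opt}
\phi_{f,j}^{\delta_j}(x):=\max_{\|d\|\le\delta_j}\Delta T_{f,j}(x,d)
\le\epsilon\,\frac{\delta_j^j}{j!}\qquad(1\le j\le q).
\end{equation}

In one \emph{evaluation}, the algorithm submits a point $x$ and an $n\times n$
matrix $S$ with $\|S\|\le1$. Let $G_i$ be the $i$-th derivative of
$z\mapsto f(x+Sz)$ at zero. The algorithm receives symmetric tensors $\ov G_i$ with
\begin{equation}\label{oracle}
\|\ov G_i-G_i\|\le u\|G_i\|+\nu\qquad(1\le i\le p).
\end{equation}
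The \emph{precision} $u\in(0,1]$ corresponds to $\log_2(1/u)$ significant bits,
measured normwise. The number $\nu>0$ is an underflow threshold. Our upper bound
allows $\nu$ to be a power of $\epsilon$, and our lower bounds hold however small
it is. Rounding each entry of $G_i$ to $k$ bits gives \eqref{oracle} with
$u=n^{p/2}2^{-k}$. We limit only the precision of the delivered derivatives:
arithmetic within the algorithm is exact and is not counted.

Our answer is expressed by
\begin{equation}\label{N}
\calN(\epsilon,u)=\max\Big[\epsilon^{-\pi},\,(u^b\epsilon^{-4\alpha})^{\frac1{4-b}}\Big],
\qquad\pi=\frac{\alpha(p+1)}{p+1-b},\qquad\beta=\frac{\alpha(p-3)}{p+1-b},
\end{equation}
with $\alpha$ and $b$ as in the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
 &(\alpha,b)&\epsilon^{-\pi}&\text{second term of }\calN&\beta\\\hline
q=1&(1,1)&\epsilon^{-(p+1)/p}&u^{1/3}\epsilon^{-4/3}&(p-3)/p\\
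q=2&(1,2)&\epsilon^{-(p+1)/(p-1)}&u\,\epsilon^{-2}&(p-3)/(p-1)\\
q\ge3&(q,1)&\epsilon^{-q(p+1)/p}&u^{1/3}\epsilon^{-4q/3}&q(p-3)/p
\end{array}
\]
The first term is the order known for exact derivatives \cite{BGMST,CGT} and
recovered in \cite{GT}. The second exceeds it exactly when $u>\epsilon^\beta$.
We prove the following, with constants that depend only on $p$.
\begin{itemize}
\item $O(\Delta\calN(\epsilon,u))$ evaluations suffice when $u$ is below a
constant ($q\le3$), or below a constant times $\epsilon^{q-3}$ ($q\ge4$). For
$p\le3$, fixed precision therefore attains the order $\epsilon^{-\pi}$
(Theorem~\ref{upper}).
\item When $p\ge4$ and $u\ge\epsilon^\beta$, no algorithm improves on this bound.
Hence $\beta\log_2(1/\epsilon)+O(1)$ bits are necessary and sufficient to attain
the order $\epsilon^{-\pi}$ (Theorem~\ref{lower}(i)).
\item For $q\ge4$, $(q-3)\log_2(1/\epsilon)+O(1)$ bits are necessary and
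sufficient for any bound independent of $n$. Without rescaling, at least
$(q-1)\log_2(1/\epsilon)-O(1)$ bits are necessary for every $q\ge2$
(Theorem~\ref{lower}(ii) and (iii)).
\end{itemize}
The change at order four has a simple cause. Where little descent is available, a
linear scaling can bring the terms of degree at most three to a common size.
But the function $\frac12(w-v^2)^2$ vanishes along a parabola while its fourth
derivative along the $v$ axis is 12. No linear scaling removes this
cancellation, and a quartic term of size $u$ can hide behind it.

Dynamic absolute accuracy for high-order methods was studied in
\cite{BGMT,CGT2,GT}, and complexity under fixed absolute errors in
\cite{ABSZ,SB}. Relative errors in gradients have long been known to be tolerable
\cite{Carter}; see \cite{Vasin} for recent bounds. Variable-precision
trust-region, quadratic regularization and Newton methods are analyzed in
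\cite{GrT,MO,BCMR}. We know of no earlier bounds for relative errors in high-order
derivatives with a scaling chosen by the algorithm.

Several of our tools have precedents. Nesterov \cite{Nes} exploited the control
of third derivatives by second and fourth ones for convex functions. He and Zhang
\cite{HZ} used a nonconvex counterpart to obtain
$\widetilde O(\epsilon^{-4/3})$ with exact Hessians. Building a preconditioner in
low-precision stages recalls Rump's matrix inversion \cite{Rump}, and our
schedule of stages is the W-cycle of multigrid methods. A final correction in the
directions of large curvature appears in \cite{ABSZ}. Our lower bounds use the
chain technique of Carmon, Duchi, Hinder and Sidford \cite{CDHS1,CDHS2}.

Throughout, $C$ and $c$ are positive constants that depend only on $p$ and may
change from line to line.

\section{Obtaining accurate decrements by rescaling}\label{s2}

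In Sections~\ref{s2} to \ref{s4} we assume AS.1, AS.2 and $u\le u_0$, where $u_0$
is a sufficiently small constant. We use \eqref{oracle} only through its
consequence
\begin{equation}\label{weak}
\|\ov G_i-G_i\|\le u\max_j\|G_j\|+\nu.
\end{equation}
Set $\theta=1/120$ and $\gamma=\theta/3$. Given an integer $\ell_*\ge1$, define
\begin{equation}\label{pars}
r=\gamma^{\ell_*},\quad D=\max[ur^4,r^{p+1}],\quad
r_\ell=\gamma^\ell,\quad\Theta_\ell=\frac{D}{ur^4}\,r_\ell^4,\quad
\sigma_\ell=\frac{r_\ell^{p+1}}{\Theta_\ell}
\end{equation}
for the \emph{levels} $\ell=0,\dots,\ell_*$. Then $\Theta_\ell\ge r_\ell^4$,
$u\Theta_\ell\ge D=u\Theta_{\ell_*}$, $\sigma_\ell\le1$ and $\sigma_{\ell_*}\le u$.
If $p=2$, then $\sigma_\ell\le u$ at every level. We also assume that
\begin{equation}\label{nu}
\nu\le r^{p+3},\quad\text{so that}\quad\nu/\Theta_\ell\le ur^2.
\end{equation}

With a point $x$, a level $\ell$ and a nonsingular $S$ such that $\|S\|\le r_\ell$,
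we associate
\[
F(z)=\frac{f(x+Sz)-f(x)}{\Theta_\ell},\qquad B=\frac{S^TS}{r_\ell^2}\preceq I,
\qquad A_i=\frac{G_i}{\Theta_\ell},\qquad\ov A_i=\frac{\ov G_i}{\Theta_\ell}.
\]
Write $\|z\|_B^2=z^TBz$, $P(z)=\sum_{i=1}^pA_i[z]^i/i!$ and
$\ov P(z)=\sum_{i=1}^p\ov A_i[z]^i/i!$. Let $P_3$ be the part of $P$ of degree at
most three. By AS.1, $\nabla^pF$ is $\sigma_\ell$-Lipschitz, $\nabla^3F$ is
1-Lipschitz if $p\ge3$, and
\begin{equation}\label{taylor}
|F(z)-P(z)|\le\frac{\sigma_\ell}{(p+1)!}\|z\|_B^{p+1},\qquad
|A_i[z]^i|\le\|z\|_B^i\quad(4\le i\le p).
\end{equation}
The regularized model and the trial step are
\begin{equation}\label{model}
\ov m(z)=\ov P(z)+\frac{\sigma_\ell}{(p+1)!}\|z\|_B^{p+1},\qquad
z_+\in\arg\min_{\|z\|\le\theta}\ov m(z).
\end{equation}
The evaluation is \emph{successful} if $\ov m(z_+)\le-4u$.

We call $(y,S)$ a \emph{frame} at level $\ell$ if $S$ is nonsingular,
$\|S\|\le r_\ell$, and the function $F$ associated with $y$ satisfies
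\begin{equation}\label{frame}
\nabla^2F+2B\succeq\tfrac12I,\qquad\|\nabla^2F\|\le2,\qquad
\nabla^2F\text{ is 17-Lipschitz}
\end{equation}
on the ball $\|z\|\le3\theta$. The first condition says that $S$ shrinks a
direction well below $r_\ell$ only if $f$ is strongly curved along it. By AS.1,
$(y,I)$ is a frame at level zero for every $y$.

An evaluation at $(x,S)$ is \emph{framed} if $\|S^{-1}(x-y)\|\le\theta$ for some
frame $(y,S)$ at its level. The function $F$ associated with $x$ then satisfies
\eqref{frame} for $\|z\|\le2\theta$. Such evaluations need no accuracy test, as we
now show.

\begin{lemma}\label{acc}
Consider a framed evaluation.
\begin{itemize}
\item[(i)] If it is successful, then \eqref{rel} holds for $s=Sz_+$ with
$\omega=\frac12$, and $f(x+Sz_+)\le f(x)-2D$.
\item[(ii)] Otherwise, $\|\ov A_i-A_i\|\le40u$ for all $i$, and
\begin{equation}\label{nodesc}
P_3(z)+\tfrac1{12}\|z\|_B^4\ge-6u\qquad(\|z\|\le\theta).
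\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $e=\max_i\|\ov A_i-A_i\|$ and $\Delta\ov m=-\ov m(z_+)\ge0$. By
\eqref{taylor} and \eqref{frame}, $\|A_i\|\le17$ for $i\ge2$. Hence
$e\le u(\|A_1\|+18)$ by \eqref{weak} and \eqref{nu}. Moreover
$|\ov P-P|\le2\theta e$ for $\|z\|\le\theta$. Testing the model at a
steepest-descent step of length $\theta$ gives
$\Delta\ov m\ge\theta\|A_1\|-17\theta^2-2\theta e$. Thus
$e\le u(\Delta\ov m/\theta+19+2e)$, and so
\begin{equation}\label{e}
e\le2u(\Delta\ov m/\theta+19).
\end{equation}

If $\Delta\ov m\ge4u$, then
$2\theta e\le4u\Delta\ov m+u\le\frac12\Delta\ov m\le-\frac12\ov P(z_+)$, which
proves \eqref{rel}. By \eqref{taylor},
$F(z_+)\le\ov m(z_+)+\frac12\Delta\ov m\le-2u$. Since $u\Theta_\ell\ge D$, (i) follows.

If $\Delta\ov m<4u$, then \eqref{e} gives $e\le40u$, so $|\ov P-P|\le u$ on the
ball. For $p\ge3$, the terms of $P$ of degree at least four and the
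regularization add up to at most
$\sum_{i\ge4}\|z\|_B^i/i!\le\|z\|_B^4/12$. For $p=2$, the regularization is at most
$u$. In both cases $\ov m>-4u$ implies \eqref{nodesc}.
\end{proof}

An unsuccessful evaluation is also useful, because it supplies a frame for the
next level.

\begin{lemma}\label{refine}
Suppose that a framed evaluation at $(x,S)$, at a level $\ell<\ell_*$, is
unsuccessful. Then
\begin{equation}\label{R}
R=\gamma^2\big(\ov A_2+2\gamma^2B\big)^{-1/2}
\end{equation}
is well defined, $\|R\|\le\theta$, $\|R^{-1}\|\le2/\gamma^2$, and $(x,SR)$ is a
frame at level $\ell+1$.
\end{lemma}

\begin{proof}
Averaging \eqref{nodesc} at $\pm z$ with $\|z\|=u^{1/4}$ gives
$A_2\succeq-14\sqrt u\,I$. Therefore, by \eqref{frame},
\[
A_2+\gamma^2B=(1-\tfrac12\gamma^2)A_2+\tfrac12\gamma^2(A_2+2B)
\succeq(\tfrac14\gamma^2-14\sqrt u)I.
\]
For $u_0$ small, the matrix $N=\ov A_2+2\gamma^2B$ thus satisfies
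$\gamma^2B+\frac19\gamma^2I\preceq N\preceq4I$. The bounds on $R$ and $R^{-1}$ follow.

Let primes mark the quantities associated with $x$, $SR$ and level $\ell+1$. Then
$F'(w)=F(Rw)/\gamma^4$ and $B'=RBR/\gamma^2\preceq RNR/\gamma^4=I$, so
$\|SR\|\le r_{\ell+1}$. Furthermore, for $u_0$ small,
\begin{equation}\label{near}
\|A_2'+2B'-I\|=\gamma^{-4}\|R(A_2-\ov A_2)R\|\le\tfrac1{20},
\qquad\text{whence}\qquad\|A_2'\|\le\tfrac{21}{20}.
\end{equation}
For $\|w\|\le1$ we may put $z=Rw$ in \eqref{nodesc} and divide by $\gamma^4$. This
gives $P_3'(w)\ge-\frac1{12}-6u/\gamma^4\ge-\frac1{10}$. Applying this at $\pm w$,
we see that the odd part $O$ of $P_3'$ satisfies
$|O(w)|\le\frac{21}{40}+\frac1{10}\le\frac23$.

If $p\ge3$, the identity $A_3'[w]^3=8\,[O(w)-2O(w/2)]$ yields $\|A_3'\|\le16$, so
$\nabla^2F'$ is 17-Lipschitz on the unit ball. If $p=2$, this holds because
$\sigma_{\ell+1}\le1$. On the ball of radius $3\theta$, $\nabla^2F'$ therefore
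differs from $A_2'$ by at most $51\theta=0.425$. With \eqref{near}, this proves
\eqref{frame}.
\end{proof}

\section{The \al{SR$qp$} algorithm}\label{s3}

We can now state our scaled regularization method. The iterate $x$ is shared by
all its procedures.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 3.1: Scaled regularization (\al{SR$qp$})}
\begin{description}
\item[Initialization.] The precision $u$ and the last level $\ell_*$ are given.
Set $x=0$.
\item[Main loop.] Call \al{CYCLE}$(0,I)$ repeatedly.
\item[\al{CYCLE}$(\ell,S)$.] Perform the following \emph{pass} twice.
\begin{enumerate}
\item Evaluate at $(x,S)$ and compute $z_+$ from \eqref{model}.
\item If the evaluation is successful, replace $x$ by $x+Sz_+$.
\item If it is unsuccessful and $\ell<\ell_*$, call \al{CYCLE}$(\ell+1,SR)$ with
$R$ from \eqref{R}.
\item If it is unsuccessful and $\ell=\ell_*$, call \al{FINISH} with the current
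$S$, $B$ and $\ov P$.
\end{enumerate}
\item[\al{FINISH}.] Let $z_0$ be a global minimizer of
$\ov P(z)+80u\|z\|^2/\theta^2$ for $\|z\|\le\theta$. Let $\Pi$ be the spectral
projector of $B$ for the eigenvalues at most $\frac18$, and let
$t_*=\lceil16\log(1/r)\rceil$. For $t=0,\dots,t_*-1$, evaluate at
$(x+Sz_t,\,rS\Pi)$ and set
\[
\ov g_t=\Pi\ov G_1/(r\Theta_{\ell_*}),\qquad z_{t+1}=z_t-\tfrac12\ov g_t.
\]
Terminate the whole algorithm with $x_*=x+Sz_{t_*}$.
\end{description}
\end{minipage}}
\end{center}

Some features of the method deserve comment.
\begin{itemize}
\item Where \al{AR$qp$EDA2} would request more accuracy, \al{SR$qp$} changes the
variables. It uses no function values, but it relies on knowing the Lipschitz
constant in AS.1. The target order $q$ enters only through the choice of $\ell_*$.
\item Rebuilding all frames after each step would cost a factor $\ell_*$, which is
of order $\log(1/\epsilon)$. Two passes per call are few enough to keep the frames
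valid, and enough to pay for building them.
\item A gradient that is small in the scaled variables may still be large in the
original ones, along strongly shrunk directions. \al{FINISH} removes these
components.
\end{itemize}

\begin{lemma}\label{count}
Every call to \al{CYCLE}$(\ell,S)$ starts at a point $y$ for which $(y,S)$ is a
frame at level $\ell$, and its evaluations are framed. \al{FINISH} is reached after
at most $\Delta/D+\ell_*+1$ evaluations.
\end{lemma}

\begin{proof}
Suppose that all evaluations so far are framed. By Lemma~\ref{refine}, all calls so
far started with a frame and all matrices $R$ satisfy $\|R\|\le\frac12$. We claim
that each pass, complete or not, has moved $x$ by at most $\theta$ in the norm
$\|S^{-1}\cdot\|$ of its call. This is clear for a successful pass. For the others
it follows by downward induction on $\ell$: the nested call moves $x$ by at most
$2\theta$ in the norm $\|(SR)^{-1}\cdot\|$, hence by at most $\theta$ in the norm
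$\|S^{-1}\cdot\|$. The next evaluation follows at most one pass of its own call, so
it is framed.

By Lemma~\ref{acc}(i), there are at most $\Delta/(2D)$ successful evaluations. A
complete pass and the passes nested in it form a full binary tree whose leaves
are the successful passes. There are thus at most $\Delta/D$ complete passes. At any
time, at most one pass per level is incomplete.
\end{proof}

\section{Evaluation complexity of the \al{SR$qp$} algorithm}\label{s4}

\subsection{The outcome of \al{FINISH}}

In this subsection, $F$, $S$, $B$ and $\ov P$ belong to the evaluation that triggers
\al{FINISH}. We write $\Theta=\Theta_{\ell_*}=D/u$ and $z_*=z_{t_*}$.

\begin{lemma}\label{fin}
We have $\|z_*\|\le\theta/2$,
\[
\|\nabla F(z_*)\|\le Cu,\qquad\|\Pi\nabla F(z_*)\|\le Cur,\qquad
\nabla^2F(z_*)\succeq-CuI,
\]
and $F(z_*+w)\ge F(z_*)-Cu(\|w\|+u)$ whenever $\|w\|\le\theta/2$.
\end{lemma}

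\begin{proof}
The evaluation is unsuccessful and $\sigma_{\ell_*}\le u$, so $\ov P\ge-5u$ for
$\|z\|\le\theta$. Comparing $z_0$ with the origin gives $\|z_0\|\le\theta/4$. By
Lemma~\ref{acc}(ii) and Taylor's theorem, $F$ differs from the function minimized
by $z_0$ by a function whose gradient and Hessian are bounded by $Cu$ on the ball.
Since $z_0$ is an interior global minimizer,
\begin{equation}\label{z0}
\|\nabla F(z_0)\|\le Cu,\quad\nabla^2F(z_0)\succeq-CuI,\quad
F(z)\ge F(z_0)-Cu\|z-z_0\|\quad(\|z\|\le\theta).
\end{equation}

Let $g_t=\Pi\nabla F(z_t)$. While $\|z_t\|\le\theta$, the exact tensors of the
$t$-th evaluation satisfy $G_1=r\Theta g_t$ and $\|G_i\|\le17r^2\Theta$ for $i\ge2$.
Hence $\|\ov g_t-g_t\|\le u\|g_t\|+18ur$ by \eqref{weak} and \eqref{nu}. Also
$g_{t+1}=g_t-\frac12K_t\ov g_t$, where $K_t$ is the mean of $\Pi\nabla^2F\,\Pi$ on
$[z_t,z_{t+1}]$. If this segment lies in the ball, \eqref{frame} and the definition
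of $\Pi$ place the eigenvalues of $K_t$ on the range of $\Pi$ in $[\frac14,2]$. Then
\[
\|g_{t+1}\|\le\tfrac78\|g_t\|+\|\ov g_t-g_t\|\le\tfrac{15}{16}\|g_t\|+18ur.
\]
By induction,
\[
\|g_t\|\le Cu\big[(\tfrac{15}{16})^t+r\big],\qquad
\|z_{t+1}-z_0\|\le Cu(1+rt_*)\le Cu\le\theta/4,
\]
so the segments do stay in the ball. As $(15/16)^{t_*}\le r$, we obtain
$\|g_{t_*}\|\le Cur$. The other claims follow from \eqref{z0}, \eqref{frame} and
$\|z_*-z_0\|\le Cu$, which in particular give $F(z_*)\le F(z_0)+Cu^2$.
\end{proof}

We next return to the original variables. The ball in \eqref{opt} need not fit
inside the last ellipsoid, so the coarser frames are needed here too.

\begin{lemma}\label{out}
Let $c_0=\theta\gamma^2/8$. There is a constant $C_*\ge1$ such that
\begin{gather}
\|\nabla f(x_*)\|\le C_*D/r,\qquad\nabla^2f(x_*)\succeq-(C_*D/r^2)I,\label{o12}\\
f(x_*+d)\ge f(x_*)-C_*D(\delta/r+u)\quad\text{whenever }\|d\|\le\delta\le c_0r.\label{o3}
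\end{gather}
\end{lemma}

\begin{proof}
AS.1 and $\Theta\ge r^4$ give $\nabla^2F\preceq B/r^2$, so \eqref{frame} implies
$B\succeq r^2I/6$. Splitting the gradient with $\Pi$, we find
\[
\|\nabla f(x_*)\|=\frac\Theta r\|B^{-1/2}\nabla F(z_*)\|
\le\frac\Theta r\Big(\sqrt8\,Cu+\frac{\sqrt6}r\,Cur\Big)\le\frac{CD}r.
\]
For $H=\nabla^2F(z_*)$, Lemma~\ref{fin} and \eqref{frame} give
$H\succeq-2Cu(H+2B)$. Hence $H\succeq-4CuB$, which is the second part of \eqref{o12}.

Let $(y_\ell,S_\ell)$, $0\le\ell\le\ell_*$, be the frames of the calls that are
active at termination. Since $\|z_*\|\le\theta$, the displacement bound in the proof
of Lemma~\ref{count} extends to the final move, and
$\|S_\ell^{-1}(x_*-y_\ell)\|\le2\theta$ for each $\ell$. Given $d$, let $\ell$ be
the largest level for which $w=S_\ell^{-1}d$ has norm at most $\theta/2$. Such a
level exists because $S_0=I$. Property \eqref{frame} at this level holds along
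$[x_*,x_*+d]$, so
\[
f(x_*+d)-f(x_*)\ge-\|\nabla f(x_*)\|\delta
+\Theta_\ell\big(\tfrac14\|w\|^2-\delta^2/r_\ell^2\big).
\]
This proves \eqref{o3} if $\|w\|\ge2\delta/r$. That is always so when $\ell<\ell_*$,
since maximality of $\ell$ and the bound on $R^{-1}$ then give
$\|w\|\ge\theta\gamma^2/4=2c_0$. In the remaining case $\ell=\ell_*$ and
$\|w\|<2\delta/r$, and \eqref{o3} follows from the last claim of Lemma~\ref{fin}.
\end{proof}

\subsection{The resulting complexity bound}

\begin{theorem}\label{upper}
There are constants $u_0,C>0$, depending only on $p$, with the following property.
Suppose that AS.1 and AS.2 hold, that $\epsilon\in(0,1]$, and that
\[
u\le u_0\,\epsilon^{\max[0,q-3]},\qquad\nu\le u_0\,\epsilon^{q(p+3)}.
\]
Then \al{SR$qp$}, with $\ell_*$ determined by $p$, $q$, $u$ and $\epsilon$, returns an
$\epsilon$-approximate minimizer of order $q$ after at most
$C\Delta\calN(\epsilon,u)$ evaluations. The radii in \eqref{opt} equal one if
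$q\le2$, and a constant multiple of $\epsilon$ if $q\ge3$.
\end{theorem}

\begin{proof}
Write $D(t)=\max[ut^4,t^{p+1}]$. For a constant $\kappa\in(0,1)$ chosen below, the
solution of $D(\rho)/\rho^b=\kappa\epsilon^\alpha$ is
\[
\rho=\min\Big[(\kappa\epsilon^\alpha/u)^{\frac1{4-b}},\,
(\kappa\epsilon^\alpha)^{\frac1{p+1-b}}\Big]\in[\kappa\epsilon^q,1).
\]
Choose $\ell_*$ so that $\gamma\rho<r\le\rho$. Then \eqref{nu} holds for $u_0$ small,
$D/r^b\le\kappa\epsilon^\alpha$, and $1/D\le C/D(\rho)\le C\calN(\epsilon,u)$. Since
$D\le r^3$, we also have $\ell_*+1+t_*\le C/D$. Lemma~\ref{count} now gives the
evaluation bound.

It remains to verify \eqref{opt}. For $q\le2$ take $\kappa=1/(3C_*)$. Then
\eqref{o12} gives $\phi_{f,1}^1(x_*)\le\epsilon/3$. If $q=2$, it also gives
$\phi^1_{f,2}(x_*)\le\epsilon/3+\epsilon/6=\epsilon/2$.

For $q\ge3$ take
\[
\lambda=\frac{(c_0\gamma)^p}{4C_*q!},\qquad\delta=\lambda\epsilon,\qquad
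\kappa=\frac{\lambda^{q-1}}{4C_*q!},
\]
and let $u_0$ be so small that $u\le\delta^{q-3}$ and $u^2\le\lambda^3$. For
$t=\delta/(c_0\gamma)$ we have $D(t)/t\le(c_0\gamma)^{-p}\delta^q=\kappa\epsilon^q$.
Hence $\rho\ge t$ and $\delta\le c_0r$. Moreover
$(ur)^3\le u^2D/r\le\lambda^3\epsilon^3$, so $u\le\delta/r$. By \eqref{o3} and AS.1,
for each $j\le q$,
\[
\phi_{f,j}^\delta(x_*)\le2C_*\frac Dr\,\delta+\frac{\delta^{j+1}}{(j+1)!}
\le\frac{\epsilon\delta^q}{2\,q!}+\frac{\epsilon\delta^j}{2\,j!}
\le\epsilon\frac{\delta^j}{j!}.\qedhere
\]
\end{proof}

\section{Sharpness of the precision requirements}

We now show that the dependence on $u$ cannot be improved. Our examples consist of
many identical curved valleys, a few of which are linked in a secret order by weak
quartic terms. An algorithm has to follow the links to their end, but the valleys
conceal the links it has not yet reached, whatever scaling it uses.

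\subsection{The functions}

Fix a smooth nonincreasing function $\chi$ equal to one on $[0,1]$ and to zero on
$[2,\infty)$, and let
\[
\hat v=\chi(|v|)v,\qquad Q(t)=\int_0^t4s^3\chi(s)\,ds,\qquad
Q_k(t)=\int_0^tk\big[s^{k-1}\chi(s)+1-\chi(s)\big]ds.
\]
Then $Q(t)=t^4$ and $Q_k(t)=t^k$ on $[0,1]$, and $Q_k'\ge k$ on $[1,\infty)$. Also
$|\hat v|^4\le Q(|v|)\le\min[16,Q_4(|v|)]$.

The variables are $x=(v,w,y)$. There is one pair $(v_a,w_a)$ for each \emph{site}
$a\in\{1,\dots,J\}$, with $w_a\in\R$. If $q\ne2$, then $v_a\in\R$ and we set
$\Gamma(v',v)=(v')^3v$. If $q=2$, then $v_a\in\mathbb C\simeq\R^2$ and we set
$\Gamma(v',v)=|v'|^2|v|^2$. The variable $y\in\R^2$ and the function $g$ below are
present only if $q\ge3$. Define
\[
\tilde w_a=w_a-|v_a|^2\chi(|v_a|)\chi(|w_a|/K_0),\qquad
\tilde y_2=y_2-(y_1^2+y_1^{q-1})\chi(|y_1|)\chi(|y_2|/K_0),
\]
where the constant $K_0\ge3$ is so large that $\partial\tilde w_a/\partial w_a$ and
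$\partial\tilde y_2/\partial y_2$ are at least $\frac12$. The map from $x$ to the
\emph{straightened variables} $(v,\tilde w,y_1,\tilde y_2)$ is a diffeomorphism fixing
the origin. It acts blockwise, so it and its inverse are $C$-Lipschitz for every
$J$. If $|v_a|\le1$ and either $|w_a|\le1$ or $|\tilde w_a|\le1$, then
$\tilde w_a=w_a-|v_a|^2$.

We use small constants $\mu\le\frac1{16}$, $c_\eta\le\frac1{64}$ and $\rho_0$, to be
fixed in this order. Let $\eta=c_\eta u$ and $\rho\in(0,\rho_0]$. Take an integer
$M\ge2$ and a radius $\Omega$ such that
\begin{equation}\label{M}
M+1\le\frac\Delta{2\eta\rho^4},\qquad
\Omega=C_\Omega M\max\Big[\frac1\nu,\frac1{\eta\rho^2}\Big],
\end{equation}
where $C_\Omega$ is a large constant. Given distinct sites $a_1,\dots,a_M$, and with
the convention $\hat v_{a_0}=\rho$, set
\begin{align*}
U(v_a)&=\mu^2\rho^2|v_a|^2-\rho\re\hat v_a^3+Q_4(|v_a|)+\mu^{-2}Q(|v_a|),\\
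h_j&=-\mu^{-2}Q(|v_{a_j}|)-\mu\,\Gamma(\hat v_{a_{j-1}},\hat v_{a_j})\quad(1\le j\le M),
\qquad h_{M+1}=-2Q(|v_{a_M}|),\\
g(y)&=\tfrac12\tilde y_2^2+Q_{2q}(|y_1|),\\
f_k(x)&=g(y)+\sum_{a=1}^J\big[\tfrac12\tilde w_a^2+\eta U(v_a)\big]
+\eta\,\chi\Big(\frac{\|(v,w)\|}\Omega\Big)\sum_{j=1}^kh_j.
\end{align*}
Let $f=f_{M+1}$, and let $\tilde f$ be $f$ written in the straightened variables.

\begin{lemma}\label{class}
For some constant $C_f\ge1$, the function $f/C_f$ satisfies AS.1 and AS.2. Moreover,
$\|\nabla f(x)\|\le1$ implies $\|(v,w)\|\le\Omega/2$.
\end{lemma}

\begin{proof}
The derivatives of orders $2$ to $p+1$ of $g$, $\tilde w_a^2$ and $U$ are bounded by
$C$. So are the $h_j$ and their derivatives up to order $p+1$. Each site occurs in
boundedly many of these terms, and $\sum_a\|s_a\|^i\le\|s\|^i$ for $i\ge2$. The terms
in which the cut-off at radius $\Omega$ is differentiated total at most $CM/\Omega$.
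This gives AS.1.

Next, the radial derivative of $U$ satisfies
\begin{equation}\label{rad}
\partial_{|v_a|}U(v_a)\ge\mu^2\rho^2|v_a|.
\end{equation}
For $t=|v_a|\le1$ this follows from $\mu^2\rho^2t+4\mu^{-2}t^3\ge4\rho t^2$. For
$t\ge1$ it follows from $Q_4'\ge4$ when $\rho_0$ is small. In particular $U\ge0$.
Discarding the sites outside the chain and using
$|\Gamma(v',v)|\le|v'|^4+|v|^4$, we obtain
\[
f/\eta\ge\sum_{j=1}^M\big(\tfrac12|\hat v_{a_j}|^4-\rho|\hat v_{a_j}|^3\big)-\rho^4-32
\ge-(M+1)\rho^4-32.
\]
Since $f(0)=0$, AS.2 follows from \eqref{M}.

Finally, the last term of $f$ has gradient at most $CM$. If $\|\nabla f(x)\|\le1$,
then \eqref{rad} gives $\|\tilde w\|+\eta\mu^2\rho^2\|v\|\le CM$. Hence
$\|(v,w)\|\le CM/(\eta\rho^2)\le\Omega/2$.
\end{proof}

\subsection{Approximate minimizers lie at the end of the chain}

\begin{lemma}\label{chain}
There are constants $\epsilon_0\in(0,1]$ and $K\ge1$ such that the following holds.
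Let $\epsilon\le\epsilon_0$ and suppose that
\begin{equation}\label{hyp}
\eta\rho^{4-b}\ge K\epsilon^\alpha,\qquad\text{or}\qquad
q\ge4\ \text{ and }\ \eta\ge K\epsilon^{q-3}.
\end{equation}
Then no point with $|v_{a_{M-1}}|,|v_{a_M}|\le\rho/4$ is an $\epsilon$-approximate
minimizer of order $q$ of $f$.
\end{lemma}

\begin{proof}
Suppose that $x$ is such a minimizer. Then $\|\nabla f(x)\|\le\epsilon$, and so
$\|\nabla\tilde f\|\le C\epsilon$ at the corresponding point. By Lemma~\ref{class},
the cut-off at radius $\Omega$ equals one within unit distance of $x$. Hence
$\|\tilde w\|\le C\epsilon$, and $y$ is as close to the origin as we wish if
$\epsilon_0$ is small. We derive a contradiction in four stages.

$\bullet$ \emph{For $q\ge3$, the radius $\delta=\delta_q$ is at most $C\epsilon$.}
It suffices to prove $\phi_{g,q}^\delta(y)\ge c\delta^{q+1}$, and by monotonicity we
need only do so for $\delta$ below a constant. Let $d(t)$ be the displacement that
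adds $t$ to $y_1$ and keeps $\tilde y_2$ fixed. For small $y$ and $t$, $d(t)/t$ is
close to $(1,0)$. The coefficient of $t^{q+1}$ in
$g(t,0)=\frac12(t^2+t^{q-1})^2+t^{2q}$ is 1 or 2. Taylor's formula with Lagrange
remainder therefore gives
\[
\Delta T_{g,q}(y,d(t))=y_1^{2q}-(y_1+t)^{2q}+\vartheta(t)t^{q+1},\qquad
\vartheta(t)\in[\tfrac12,3].
\]
Take $t=\delta/2$. If $(y_1+t)^{2q}-y_1^{2q}\le t^{q+1}/4$, this decrement is at least
$t^{q+1}/4$. Otherwise, since $t$ is small, we must have $y_1>t$, and the mean value
theorem gives $y_1^{2q-1}\ge c_1t^q$ for a constant $c_1\le1$. With
$s=(c_1/6)^{1/q}t$, the decrement at $d(-s)$ is then at least
$y_1^{2q-1}s-3s^{q+1}\ge ct^{q+1}$. This proves the claim.

Taylor's theorem and \eqref{opt} now show that
\begin{equation}\label{flat}
f(x+d)\ge f(x)-C\epsilon\delta^q\qquad(\|d\|\le\delta).
\end{equation}
Put $\bar\rho=\max[\rho,\delta]$ if $q\ge3$, and $\bar\rho=\rho$ otherwise. For
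$q\ge3$, either alternative in \eqref{hyp} gives
$\epsilon\delta^{q-1}\le C\eta\bar\rho^3/K$. Thus, for a constant $c_2\le1$,
\begin{equation}\label{L}
\text{changing one $v_a$ by at most $c_2\delta$ lowers $\tilde f$ by at most }
C\eta\bar\rho^3\delta/K.
\end{equation}

$\bullet$ \emph{Every site has $|v_a|<\frac12$.} We have
$\|\nabla_{v_a}\tilde f\|\le C\eta\bar\rho$. For $q\le2$ this follows from
\eqref{hyp}. For $q\ge3$ it follows from \eqref{L} and
$\|\nabla^2_{v_a}\tilde f\|\le C\eta$. Suppose that $|v_a|\ge\frac12$. Then $a\ne a_M$,
so the total coefficient of $Q(|v_a|)$ is nonnegative. The radial derivative of
$\tilde f/\eta$ in $v_a$ is therefore at least
$Q_4'(|v_a|)-C_1(\rho+\mu)\ge\frac12-C_1(\rho+\mu)$, where $C_1$ depends only on
$\chi$. We fix $\mu\le1/(8C_1)$, and obtain a contradiction for $\rho_0$ and
$\epsilon_0$ small.

Write $\xi_j=v_{a_j}/\rho$ and $\xi_0=1$. As a function of the chain variables,
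$\tilde f$ equals $\eta\rho^4\Psi(\xi)$ plus a constant for all the moves considered
below, where
\[
\Psi(\xi)=\sum_{j=1}^M\big[\mu^2|\xi_j|^2-\re\xi_j^3+|\xi_j|^4
-\mu\Gamma(\xi_{j-1},\xi_j)\big]-2|\xi_M|^4.
\]

$\bullet$ \emph{The case $q=2$.} Let $j$ be the first index with $|\xi_j|<\frac12$, so
that $1\le j<M$. Choose a unit $e\in\mathbb C$ with $\re(\xi_je^2)=|\xi_j|$. The
second derivative of $\Psi$ in $\xi_j$ along $e$ is at most
\[
2\mu^2-6|\xi_j|+12|\xi_j|^2-2\mu|\xi_{j-1}|^2\le-\mu/4.
\]
Consider the curve that adds $te$ to $v_{a_j}$ and keeps the other straightened
variables fixed. At $t=0$ its speed is at most $\sqrt2$ and its acceleration has norm
2. Condition \eqref{opt} implies $\nabla^2f(x)\succeq-\epsilon I$ and
$\|\nabla f(x)\|\le\epsilon$, so the second derivative of $f$ along the curve is at
least $-4\epsilon$. Hence $\eta\rho^2\mu/4\le4\epsilon$, contradicting \eqref{hyp} for
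$K$ large.

$\bullet$ \emph{The case $q\ne2$.} For $1\le j<M$,
\[
\partial_j\Psi=2\mu^2\xi_j-3\xi_j^2+4\xi_j^3-\mu\xi_{j-1}^3-3\mu\xi_j^2\xi_{j+1}.
\]
Let $\Xi=\max_{0\le j\le M}|\xi_j|\ge1$. If $\Xi>1$, an index attaining it has
$|\partial_j\Psi|\ge(1-2\mu^2-4\mu)\Xi^3$. If $\Xi=1$, the first index with
$\xi_j<\frac12$ has $\partial_j\Psi\le\mu^2-(1-3\mu)\xi_j^2-\mu/8$. In both cases
\begin{equation}\label{grad}
|\partial_j\Psi|\ge\mu\Xi^3/16\quad\text{for some }1\le j<M.
\end{equation}
For $q=1$ this gives $\eta\rho^3\le C\epsilon$, contradicting \eqref{hyp} for $K$ large.

For $q\ge3$, let $\tau=c_2\delta/\rho$. If $\tau\le2$, we move $\xi_j$ downhill by a
small constant times $\tau$. Since $|\partial_j^2\Psi|\le C\Xi^2$ along this move,
\eqref{grad} shows that $\Psi$ falls by at least $c\tau$. If $\tau>2$, we add $\tau$ to
$\xi_M$. The terms containing $\xi_M$ are
$-\xi_M^4-\xi_M^3+\mu^2\xi_M^2-\mu\xi_{M-1}^3\xi_M$, so $\Psi$ falls by at least
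$(\tau-\frac14)^4-1\ge\tau^4/2$. In both cases $\tilde f$ falls by at least
$c\eta\bar\rho^3\delta$, contradicting \eqref{L} for $K$ large.
\end{proof}

\subsection{No scaling reveals the remaining links}

Consider a request $(x,S)$ with $\|(v,w)\|<2\Omega$. At most $4\Omega^2$ sites have
$\|(v_a,w_a)\|\ge1$. Let $\mathcal Z$ be the subspace of those $z$ for which $Sz$
vanishes in the variables of these sites and in $y$. Its codimension is at most
$12\Omega^2+2$. Let $\Pi$ now be the orthogonal projector onto $\mathcal Z$, and let
$S_a$ consist of the rows of $S$ that correspond to $v_a$. We say that the request
\emph{exposes} site $a$ if
\[
|v_a|^2+|w_a|^2+\|S_a(I-\Pi)\|^2>\Omega^{-2}.
\]
As $\|S\|\le1$, the left-hand sides sum to at most $18\Omega^2$. Thus at most
$18\Omega^4$ sites are exposed. By convention, a request with $\|(v,w)\|\ge2\Omega$
exposes no site. The exposed set does not depend on $a_1,\dots,a_M$.

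\begin{lemma}\label{hide}
Let $1\le k\le M$. If $(x,S)$ exposes none of $a_k,\dots,a_M$, then the exact
derivatives of $z\mapsto f_k(x+Sz)$ at zero satisfy \eqref{oracle} for $f$. Moreover
$|f_k(x)-f(x)|\le\nu$.
\end{lemma}

\begin{proof}
If $\|(v,w)\|\ge2\Omega$, then $f-f_k$ and all its derivatives vanish at $x$.
Otherwise, $\sum_{j>k}h_j$ coincides near $x$ with a homogeneous quartic in
$v_{a_k},\dots,v_{a_M}$, and these variables have size at most $1/\Omega$ at $x$.
Therefore $\|\nabla^i(f-f_k)(x)\|\le CM/\Omega\le\nu$ for $0\le i\le p$, $i\ne4$.

For the fourth derivative, put $W(z)=\sum_{j=k}^M\|S_{a_j}z\|^4$. For $\|z\|\le1$,
\begin{equation}\label{err4}
|\nabla^4(f-f_k)(x)[Sz]^4|\le C\eta W(z)+CM/\Omega.
\end{equation}
At each site with $\|(v_a,w_a)\|<1$, the term $\frac12(w_a-|v_a|^2)^2$ contributes
$12\|S_az\|^4$ to $G_4[z]^4$. Hence, for $z\in\mathcal Z$ with $\|z\|\le1$, and for
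$c_\eta$ small,
\[
G_4[z]^4\ge(12-C\eta)\sum_a\|S_az\|^4-CM/\Omega\ge W(z)-CM/\Omega.
\]
Since $a_k,\dots,a_M$ are not exposed, every $z$ with $\|z\|\le1$ satisfies
\[
W(z)\le8W(\Pi z)+8M\Omega^{-4}\le8\|G_4\|+CM/\Omega.
\]
The right-hand side of \eqref{err4} is thus at most $C\eta\|G_4\|+CM/\Omega$. This is
at most $u\|G_4\|+\nu$ for $c_\eta$ small and $C_\Omega$ large.
\end{proof}

\subsection{The resulting lower bounds}

We say that \emph{$k$ evaluations do not suffice} if the following holds for every
randomized algorithm that makes at most $k$ evaluations and then returns a point.
There are a dimension $n$, a function satisfying AS.1 and AS.2, and a deterministic
rule for answering requests in accordance with \eqref{oracle}, for which the point
returned violates \eqref{opt} with probability at least $\frac12$.

\begin{theorem}\label{lower}
There are constants $c,C,\epsilon_1>0$, depending only on $p$, such that the following
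hold for all $\epsilon\le\epsilon_1$, $u\le1$, $\nu>0$ and $\Delta\ge1$, even if each
evaluation also returns $f(x)$ to within $\nu$.
\begin{itemize}
\item[(i)] If $p\ge4$ and $u\ge\epsilon^\beta$, then $c\Delta\calN(\epsilon,u)$
evaluations do not suffice.
\item[(ii)] If $q\ge4$ and $u\ge C\epsilon^{q-3}$, then no finite number of
evaluations suffices.
\item[(iii)] If $q\ge2$ and $u\ge C\epsilon^{q-1}$, then no finite number of
evaluations with $S=I$ suffices.
\end{itemize}
\end{theorem}

\begin{proof}
Dividing $f$ and the answers by $C_f$ preserves \eqref{oracle} and changes $\epsilon$
by a constant factor. By Lemma~\ref{class}, we may therefore argue with $f$ itself.

Take $J\ge37M^2\Omega^4$ and draw distinct $a_1,\dots,a_M$ uniformly at random. Answer
each request with the exact data of $f_k$, where $k\in\{1,\dots,M+1\}$ is the least
index such that no $a_j$ with $j\ge k$ is exposed. This rule is admissible by
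Lemma~\ref{hide}.

Consider an algorithm that makes $M-2$ evaluations, fix its random bits, and regard
its output as request number $M-1$, with $S=0$. Compare the true run with an auxiliary
one, in which request $t$ is answered as if it exposed none of $a_t,\dots,a_M$. In the
auxiliary run, answer $t$ depends only on $a_1,\dots,a_t$, so request $t$ depends only
on $a_1,\dots,a_{t-1}$. The probability that some request $t$ exposes some $a_j$ with
$j\ge t$ is therefore at most $18M^2\Omega^4/(J-M)\le\frac12$.

Outside this event the two runs coincide. The output then has either
$\|(v,w)\|\ge2\Omega$ or $|v_{a_{M-1}}|,|v_{a_M}|\le1/\Omega\le\rho/4$. Under
\eqref{hyp}, it violates \eqref{opt} by Lemmas~\ref{class} and \ref{chain}. Averaging
over the random bits, we find fixed sites for which the algorithm fails with
probability at least $\frac12$. So $M-2$ evaluations do not suffice.

For (i), take $\rho=(K\epsilon^\alpha/\eta)^{1/(4-b)}$. Since $u\ge\epsilon^\beta$, we
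have $\rho\le C\epsilon^{\alpha/(p+1-b)}\le\rho_0$. The largest $M$ allowed by
\eqref{M} satisfies $M-2\ge c\Delta/(u\rho^4)\ge c\Delta\calN(\epsilon,u)$.

For (ii), the second alternative in \eqref{hyp} holds for every $\rho$. Taking $\rho$
small makes $M$ as large as we wish.

For (iii), replace $h_{M+1}$ by $-|\hat v_{a_M}|^2$. Lemma~\ref{class} is unaffected.
In Lemma~\ref{hide}, the Hessian error for $\|(v,w)\|<2\Omega$ becomes at most
$2\eta+CM/\Omega$. This is admissible when $S=I$, because then
$\|G_2\|\ge\partial^2f/\partial w_{a_M}^2\ge1-CM/\Omega$. It remains to replace
Lemma~\ref{chain}. At an approximate minimizer with
$|v_{a_{M-1}}|,|v_{a_M}|\le\rho/4$, the second derivative of $\tilde f$ in $v_{a_M}$ is
now at most $-\eta$, and it stays so under changes of $v_{a_M}$ of small constant
size. For $q=2$, the curve argument in that lemma gives $\eta\le4\epsilon$. For
$q\ge3$, the bounds $\delta\le C\epsilon$ and \eqref{flat} still hold, as they did not
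use \eqref{hyp}. One of the changes $\pm c_2\delta$ in $v_{a_M}$ lowers $\tilde f$ by at
least $c\eta\delta^2$, so $\eta\le C\epsilon\delta^{q-2}\le C\epsilon^{q-1}$. Both
conclusions are false if the constant in (iii) is large. As $\rho$ may again be
arbitrarily small, $M$ may be arbitrarily large.
\end{proof}

\section{Conclusions}

The freedom of scaling left by the relative error condition \eqref{rel} makes a fixed
precision sufficient for models of degree two and three. From degree four on, the
number of bits must grow like $\beta\log_2(1/\epsilon)$ if the higher derivatives are
to give their usual benefit. Theorems~\ref{upper} and \ref{lower} also determine the
cost of having fewer bits, and the point at which no dimension-independent bound
remains.

These results concern evaluation counts. Our constants, notably $u_0$, are very
pessimistic, and the algorithm needs a known Lipschitz constant and global minimizers
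of its models. The lower bounds use worst-case normwise errors in high dimension, so
they do not cover entrywise correct rounding. Finally, the valleys in our examples
can be straightened by a nonlinear change of variables. We do not know how many bits
are needed if the algorithm may request derivatives in such coordinates.

\end{document}
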